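# Sharp Bounds and an Exit-Gap Law for the Scale Gradient in Pre-Norm Loops

Claude

*Autonomous unpublished manuscript*

## Abstract

A looped language model reuses one block many times and is often trained with a loss at every exit. A normalized readout hides the scale $s$ of a hidden state from that state's own loss, so only later losses can act on it. Earlier work bounded the gradient that a loss $t$ loops later sends to $\log s$ by $O(t/s)$, for $t=O(\sqrt s)$, one token, one sublayer and nondecreasing scale. We keep its assumption of exact, epsilon-free normalization and strengthen the result in three ways. First, we extend the bound to $t$ up to a constant multiple of $s$, with any number of tokens and sublayers and without monotonicity. Second, in the original setting we determine the worst case within a factor of 20, at every scale and horizon. Third, for a twice continuously differentiable shared block and readout, we compute the gradient. When all tokens are rescaled together, the derivative of the mean exit loss over $T$ loops is the mean exit loss minus the final exit loss, up to an error. The error is $O(T/s^2)$ for $T$ up to a constant multiple of $s$. For large $s$ it is $O(1/s)$ uniformly in $T$ if the scale grows per loop by at least the summed Lipschitz constants of the branches, or if the state starts in the basin of an attracting ray. The growth threshold is sharp.

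## 1 Introduction

Looped language models gain depth by applying a shared block repeatedly (Dehghani et al., 2019; Geiping et al., 2025; Zhu et al., 2025). Anonymous (2026) reports that their hidden states can reach norms in the tens of thousands even when every loop is supervised. That paper attributes the growth to a *readout blind spot*: the readout discards the scale of the state, while the recurrence keeps it. Later exits still depend on that scale. This leaves a quantitative question: *what gradient do the later losses send back to the scale?*

The strongest answer we know is Proposition 3 of Anonymous (2026). It treats one token and one residual branch. The branch is bounded by $B$ and is $L$-Lipschitz, the loss has derivative at most $G$, and the scale starts at $s$ and never decreases. The loss $t$ loops later then satisfies

$$\left|\frac{\partial\mathcal L_t}{\partial\log s}\right|\le\frac{GBt}{s}\exp\Big(\frac{t(L+Bt)}{s}\Big).\tag{1}$$

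This gives the rate $t/s$ only until $t$ is of order $\sqrt s$. It does not cover attention or a stack of sublayers, and it gives no information about the sign of the gradient.

Our starting point is that scale sets the speed at which a pre-norm state turns (Karagodin et al., 2025; Sharma & Vu, 2026). With a shared block, raising the scale therefore resembles stopping earlier. We make this precise at the level of derivatives. For the dense objective, the result is governed by the mean exit loss minus the final exit loss, which we call the **exit gap**.

**Observation 1.1 (Exit-gap law, informal).** *In a smooth pre-norm loop with a shared block and readout, at large scale and for horizons up to a constant multiple of that scale, the gradient of the dense objective on log-scale is approximately the exit gap.*

We prove three results, all for exact normalization.

1. **Attenuation for whole blocks.** We bound the gradient on a token's scale in terms of the distance its direction travels. This gives the rate $t/s$ whenever $t\le s/(2(B+L))$, for interacting tokens and stacked sublayers, with no monotonicity assumption (Section 2).
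2. **The worst case.** Under the hypotheses of (1), in any dimension at least two, we determine the largest possible gradient within a factor of 20, for all parameter values (Section 3).
3. **The value of the gradient.** For $C^2$ models we prove the exit-gap law. At large scale it holds at all horizons if the scale grows by at least $L$ per loop, or in the basin of an attracting ray. With any smaller multiple of $L$ as the growth rate, the gradient can diverge (Section 4).

## 2 Mechanism: Scale Acts Through Angular Motion

Write $|x|$ for the RMS norm on $\mathbb R^d$ and $\langle x,y\rangle=x^\top y/d$ for its inner product. For a state $H=(H^1,\dots,H^n)$ of $n$ tokens, put

$$\|H\|=\max_p|H^p|,\qquad s(H)=\min_p|H^p|,\qquad N(H)^p=\frac{H^p}{|H^p|}.$$

The block $F$ is the composition of $m$ sublayers

$$X\mapsto X+f_r(X),\qquad f_r=b_r\circ N,\qquad r=1,\dots,m.$$

A branch $b_r$ may mix tokens, and learned normalizer gains are part of it. Attention and SwiGLU sublayers have this form. The loss is $\mathcal L=\ell\circ N$, for example the mean cross-entropy through an RMSNorm readout.

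We number the loops so that the state being rescaled is $H_0$, and write

$$H_{j+1}=F(H_j),\qquad \mathcal L_j=\mathcal L(H_j),\qquad s=s(H_0).$$

We assume that $b_r$ and $\ell$ are $C^1$. Fix positive constants such that, at all states whose tokens have unit norm,

$$\|f_r\|\le B_r,\qquad\|Df_r\|\le L_r,\qquad\|D\mathcal L\|\le G.$$

The model is *$C^2$* if $b_r$ and $\ell$ are $C^2$. In that case we also fix bounds $\|D^2f_r\|\le M_r$ and $\|D^2\mathcal L\|\le G_2$ at those states. Let $B$, $L$ and $M$ be the sums of $B_r$, $L_r$ and $M_r$ over one block.

**Definition 1 (Scale gradient).** Let $g_t^p=\partial\mathcal L_t/\partial\log|H_0^p|$, with the direction of token $p$ and all other tokens of $H_0$ held fixed. The gradient for a joint rescaling is

$$g_t=\frac{\partial\mathcal L_t}{\partial\log s}:=\sum_pg_t^p=\frac{d}{d\delta}\Big|_{\delta=0}\mathcal L\big(F^t(e^\delta H_0)\big).$$

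**Lemma 1 (Scale invariance; standard, cf. Arora et al., 2019; Kanavalau et al., 2026).** If $s(X)>0$, then $Df_r(X)$ and $D\mathcal L(X)$ vanish on every vector of the form $(c_pX^p)_p$. Moreover,

$$\|Df_r(X)W\|\le L_r\max_p\frac{|W^p|}{|X^p|},\qquad|D\mathcal L(X)W|\le G\max_p\frac{|W^p|}{|X^p|}.$$

In a $C^2$ model, $\|D^2f_r(X)\|\le M_r/s(X)^2$ and $\|D^2\mathcal L(X)\|\le G_2/s(X)^2$.

To see this, note that $f_r(X)=f_r(\Lambda^{-1}X)$ for every positive tokenwise rescaling $\Lambda$, and likewise for $\mathcal L$. Differentiating in $\Lambda$ gives the first claim. Differentiating in $X$, and then setting $\Lambda$ to the token norms, gives the bounds.

**Theorem 2 (Attenuation: angular motion bounds the gradient).** Let $X_0=H_0,X_1,\dots,X_{mt}=H_t$ be the states between sublayers, and suppose that none has a zero token. Put $U_i=N(X_i)$, $\underline s_p=\min_i|X_i^p|$ and $\underline s=\min_p\underline s_p$. Read sublayer indices cyclically. For every nonempty set $S$ of tokens,

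$$\sum_{p\in S}\frac{\underline s_p}{|H_0^p|}\,|g_t^p|\le G\sum_{i=1}^{mt}\max_{p\in S}|U_i^p-U_{i-1}^p|\prod_{k=i+1}^{mt}\Big(1+\frac{L_k}{\underline s}\Big).\tag{2}$$

In particular, if $s\ge2t(B+L)$, then with no assumption on the trajectory,

$$\sum_{p\in S}|g_t^p|\le\frac{4e\,GBt}{\min_{p\in S}|H_0^p|}.\tag{3}$$

Taking $S=\{p\}$ shows that each token is attenuated by its own scale. Inequality (2) does not involve $B$, so it remains informative when updates are large but almost radial. Anonymous (2026, Tables 12 and 14) measures both widely varying token norms and nearly radial updates in trained models. The proof is in Appendix A.

## 3 The Worst Case at Every Scale and Horizon

We return to the setting of (1), with $n=m=1$ and $d\ge2$. Let $\Gamma$ be the supremum of $|g_t|$ over all branches, losses and starting states such that:

- $|b|\le B$, and $b$ is $L$-Lipschitz in the RMS norm on the unit sphere;
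- $\|D\ell\|\le G$;
- $|H_0|=s$, and $|H_{j+1}|\ge|H_j|$ for all $j\ge0$.

**Theorem 3 (The optimal bound).** For all $s,B,L,G>0$ and integers $t\ge1$, put $q=1+L/s$ and

$$\Gamma^*=G\min\Big\{q^{t-1},\ \frac BL\,(q^t-1)\Big\}.$$

Then

$$\frac{\Gamma^*}{20}\le\Gamma\le\Gamma^*.\tag{4}$$

Moreover, $\Gamma/\Gamma^*\to1$ as $B\to0$ with the other parameters fixed.

Since $\Gamma^*\le(GBt/s)e^{Lt/s}$, the factor $e^{Bt^2/s}$ in (1) can be deleted. For $B=L=G=1$ and $t=s$, bound (1) is $e^{s+1}$, whereas $\Gamma^*\le e-1$.

The lower bound shows that the linear horizon in (3) has the right order. For fixed $B$ and $L$, and $s\ge L$, the ratio of $\Gamma$ to $GBt/s$ tends to infinity as $t/s\to\infty$. Appendix B gives the proof.

## 4 Dense Supervision Sees Scale Through the Exit Gap

Let $\bar f=\sum_rf_r$. The differential equation $\dot X=\bar f(X)$ has the symmetry $X(t;\lambda H_0)=\lambda X(t/\lambda;H_0)$. Along its solutions, the derivative of the loss in $\log\lambda$ is therefore $-t\,d\mathcal L/dt$. A loop lacks this symmetry, because it takes finite steps and applies its sublayers in sequence. We measure the discrepancy by the remainder $R_t$ in

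$$g_t=t\,(\mathcal L_{t-1}-\mathcal L_t)+R_t.\tag{5}$$

For long horizons we use the following notion of a trajectory that keeps growing while its direction settles.

**Definition 2 (Attracting ray).** A state $Y_*$ with no zero token spans an *attracting ray* if $\bar f(Y_*)=Y_*$ and every eigenvalue of $D\bar f(Y_*)$ has real part less than 1. A state $Y_0$ is in its *basin* if the solution of $\dot Y=\bar f(Y)-Y$ from $Y_0$ exists for all positive times, never has a zero token, and converges to $Y_*$.

For one token, an attracting ray is a direction in which the update points outward and the angular update has a linearly stable zero.

**Theorem 4 (Two consecutive losses give the scale gradient).** Consider a $C^2$ model and an integer $t\ge1$.

**(a) Any trajectory.** If $s\ge6t(B+L)$, then

$$|R_t|\le12B\,(G_2B+GL+GM)\,\frac t{s^2}.$$

**(b) Linear growth.** Suppose that $s\ge4(B+L)$, and that $s(H_j)\ge s+aj$ for some $a>0$ and all $j\le t$. Then

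$$|R_t|\le\frac Cs\Big(1+\frac{at}s\Big)^{L/a-1},$$

where $C$ depends only on $a,B,L,M,G,G_2$.

**(c) Attracting ray.** Let $Y_0$ lie in the basin of an attracting ray, with $s(Y_0)=1$. There are $C,\gamma,s_*>0$, depending only on the model and $Y_0$, such that for $H_0=sY_0$, all $s\ge s_*$ and all $t\ge1$,

$$|R_t|\le\frac Cs\Big(1+\frac ts\Big)^{-\gamma}.$$

In part (a), the remainder is smaller than the attenuation bound by a further factor of order $1/s$. Part (c) places no restriction on the size of $L$.

**Corollary 5 (Exit-gap law).** Let $\bar{\mathcal L}_T=\frac1{T+1}\sum_{t=0}^T\mathcal L_t$. Then

$$\left|\frac{\partial\bar{\mathcal L}_T}{\partial\log s}-\big(\bar{\mathcal L}_T-\mathcal L_T\big)\right|\le\max_{1\le t\le T}|R_t|.\tag{6}$$

If the hypotheses of Theorem 4(a) hold at horizon $T$, the right side is $O(T/s^2)$. Under those of part (b) with $L\le a$, or those of part (c), it is $O(1/s)$ uniformly in $T$.

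*Proof.* Lemma 1 gives $g_0=0$. Sum (5) and use $\sum_{t=1}^Tt(\mathcal L_{t-1}-\mathcal L_t)=\sum_{t=0}^T(\mathcal L_t-\mathcal L_T)$. ∎

**Direction of the signal.** Suppose that the gap exceeds the error in absolute value. Then the dense objective favors a smaller scale if the last exit is better than the average exit, and a larger scale if it is worse. At a scale where the objective is stationary, the last exit can beat the average by at most the error.

**Proposition 6 (The rates and the threshold are sharp).** There are smooth models with $n=m=1$ that have the following properties.

**(a)** In dimension two, one model has $|R_t|=t/s^2$ for all $1\le t\le s$, along a fixed starting direction.

**(b)** For all $\kappa,\eta>0$, there are a model in dimension three and constants $a,c,C>0$ with $L/a\le\kappa+\eta$ such that the following holds. For some starting states of arbitrarily large scale $s$, we have $|H_j|\ge s+aj$ for all $j$, and

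$$|R_t|\ge\frac cs\Big(\frac ts\Big)^{\kappa-1}\qquad\text{for all }t\ge Cs.$$

If $\kappa>1$, then $|g_t|\to\infty$ as $t\to\infty$ along these trajectories.

Thus the condition $L\le a$ in Corollary 5 cannot be relaxed to $L\le\lambda a$ for any $\lambda>1$. Appendix C proves Theorem 4 and Proposition 6.

## 5 Related Work

**The readout blind spot.** Kanavalau et al. (2026) show that a final normalizer removes the radial gradient of the local loss. Sharma & Vu (2026) give $Ct/s$ as an explanatory estimate for later losses, arguing that scale changes the size of later angular steps. Anonymous (2026) proves (1) by tracking radial and angular perturbations separately. We instead subtract an explicit approximate solution of the linearized recurrence.

**Normalization and speed.** Karagodin et al. (2025) describe normalization as speed regulation in continuous-time attention dynamics. For scale-invariant weights, the analogous effective learning rate and gradient identities appear in Arora et al. (2019) and Kunin et al. (2021). Reading a residual network as an Euler scheme is also established (Haber & Ruthotto, 2017), and it is classical that a symmetry of a differential equation yields a solution of its linearization. Our contribution is the discrete law (5)–(6), with its error bounds and their sharpness.

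**Jacobians in deep and looped models.** The inverse dependence of a pre-norm Jacobian on scale is used by Xiong et al. (2020), and for loops by Buehlmaier (2026). Polynomial amplification under linear residual growth appears in the rounding-error analysis of Budzinskiy et al. (2025). These estimates concern general perturbations and do not identify the scale gradient.

**Proof techniques.** Theorem 4(c) adapts the standard argument for uniform-in-time numerical error near a stable equilibrium (see Sanz-Serna & Stuart, 1992). Appendix B changes derivatives along an orbit without moving the orbit, an idea familiar from Franks (1971). We prove the versions we need.

## 6 Limitations

Like (1), our results assume that normalization has no epsilon. Theorem 4 also needs a shared block, a shared readout and two derivatives, and it concerns a joint rescaling of all tokens. The lower bounds use general smooth branches and losses, which the hypotheses of (1) allow; we do not realize them with a particular transformer. We ran no experiments and have not checked our hypotheses on trained checkpoints, where global derivative bounds may be large. Finally, we study the gradient on a hidden state and do not derive the evolution of the weights during training.

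## 7 Conclusion

With exact normalization, later losses send a gradient of size $O(t/s)$ to log-scale for a number of loops proportional to $s$, and in the worst case for no longer. For smooth shared models in this range, the dense gradient equals the exit gap up to a smaller error. Fast enough growth, or an attracting ray, extends the law to every horizon at large scale. The gap can be read from a forward pass, so the law can be tested directly on trained models.

## A Proof Details for Section 2

**The angular bound.** Set $c_p=\underline s_p\operatorname{sign}(g_t^p)$ for $p\in S$, and $c_p=0$ otherwise. Write $cU=(c_pU^p)_p$. Define

$$V_0=cU_0,\qquad V_i=\big(I+Df_i(X_{i-1})\big)V_{i-1}.$$

By the chain rule, the left side of (2) equals $D\mathcal L(H_t)V_{mt}$.

Let $W_i=V_i-cU_i$, so that $W_0=0$. Lemma 1 gives $Df_i(X_{i-1})\,cU_{i-1}=0$. Hence

$$W_i=W_{i-1}+Df_i(X_{i-1})W_{i-1}-c\,(U_i-U_{i-1}).$$

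Put $w_i=\max_p|W_i^p|/\underline s_p$. By Lemma 1, the middle term has norm at most $L_iw_{i-1}$. Therefore

$$w_i\le\Big(1+\frac{L_i}{\underline s}\Big)w_{i-1}+\max_{p\in S}|U_i^p-U_{i-1}^p|.$$

Lemma 1 also gives $D\mathcal L(H_t)V_{mt}=D\mathcal L(H_t)W_{mt}\le Gw_{mt}$. Unrolling the recursion proves (2).

**The linear horizon.** For unit vectors $u,u'$ and $r,r'>0$,

$$|r'u'-ru|^2=(r'-r)^2+rr'|u'-u|^2.$$

It follows that

$$|U_i^p-U_{i-1}^p|\le B_i/\underline s_p.\tag{7}$$

Suppose that $s\ge2t(B+L)$. Each token moves by at most $Bt$ in total, so $\underline s_p\ge|H_0^p|/2>0$. Every product in (2) is then at most $e^{2Lt/s}\le e$. Substituting (7) into (2) gives (3). ∎

## B Proof Details for Section 3

From here on, $V_j=D(F^j)(H_0)H_0$ and $\Delta_j=H_{j+1}-H_j$. Thus $g_t=D\mathcal L(H_t)V_t$. Coordinates are orthonormal for the RMS inner product. In this appendix, $u_j=N(H_j)$ and $P_j$ is the orthogonal projection onto $u_j^\perp$.

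**Upper bound.** Monotonicity gives $\underline s=s$. By (2) and (7),

$$|g_t|\le\frac{GB}s\sum_{j<t}q^j=\frac{GB}L(q^t-1).$$

Lemma 1 gives $V_1=H_0$ and $\|DF(H_j)\|\le q$. Hence also $|g_t|\le G|V_t|/s\le Gq^{t-1}$.

**Short horizons.** Suppose that $(t-1)L\le s$, and put $z=\min\{1,Bt/s\}$. Then $\Gamma^*\le Gzq^{t-1}\le eGz$.

Take a constant branch of norm $zs/t$ that is orthogonal to $H_0$. The scale increases, $V_t=H_0$, and

$$\frac{|P_tV_t|}{|H_t|}=\frac z{1+z^2}\ge\frac z2.$$

A linear loss of slope $G$ in the direction of $P_tV_t$ gives $\Gamma\ge Gz/2\ge\Gamma^*/(2e)$.

**Lemma 7 (Amplification along a circle).** Let $b_0:\mathbb R^d\to\mathbb R^d$ be smooth, with $\sup\|Db_0\|<L$ and with $|b_0|<B$ on the unit sphere. Suppose that it generates an orbit $H_j=su_j$ in a two-dimensional subspace, turning in one sense through angles $\theta_j>0$. Assume that $\sum_{j<t}\theta_j\le\alpha<\pi/2$, and that $u_0,\dots,u_{t-1}$ are isolated points of $\{u_j:j\ge0\}$. Then

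$$\Gamma\ge Ge^{-\alpha\tan\alpha}\sum_{j<t}q^{t-1-j}\sin\theta_j.$$

*Proof.* We first change the derivatives along the orbit. Choose $L'$ with $\sup\|Db_0\|<L'<L$. Let $\chi_0:\mathbb R\to[0,1]$ be smooth and 1-Lipschitz, equal to 1 on $(-\infty,-2]$ and to 0 on $[0,\infty)$. For $\eta>0$, put

$$\chi(x)=\chi_0\big(\eta\log(|x|/\eta)\big),\qquad\chi(0)=1.$$

This function is smooth, equals 1 near the origin, vanishes for $|x|\ge\eta$, and satisfies $|x|\,\|D\chi(x)\|\le\eta$. Define

$$b(x)=b_0(x)+\sum_{j<t}\chi(x-u_j)\big[b_0(u_j)+L'P_j(x-u_j)-b_0(x)\big].$$

For small $\eta$, the supports are disjoint and each contains just one orbit direction. The orbit is then unchanged, and $Db(u_j)=L'P_j$ for $j<t$.

The bracket has norm at most $2L'|x-u_j|$. On the $j$th support, $Db$ is therefore a convex combination of $Db_0$ and $L'P_j$, plus a term of norm at most $2L'\eta$. So on all of $\mathbb R^d$,

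$$\|Db\|\le L'(1+2\eta),\qquad|b-b_0|\le2L'\eta.$$

Hence $b$ is admissible for small $\eta$.

Next we bound the gradient from below. Let $v_j$ be the unit tangent to the circle at $u_j$, pointing in the direction of travel. Put $Z_j=H_j-V_j$. Since $DF(H_j)=I+(L'/s)P_j$ fixes $H_j$, these vectors stay in the plane of the orbit and satisfy, for $j<t$,

$$Z_0=0,\qquad Z_{j+1}=Z_j'+\Delta_j,\qquad Z_j'=Z_j+\frac{L'}s\langle Z_j,v_j\rangle v_j.$$

The convex cone generated by $v_0$ and $v_t$ has opening angle at most $\alpha$. It contains $v_0,\dots,v_t$. It also contains each $\Delta_j$ with $j<t$, which is a positive multiple of $v_j+v_{j+1}$. By induction it contains $Z_j$ and $Z_j'$.

A nonzero vector $Z$ in this cone makes angles at most $\alpha$ with $v_j$ and $v_{j+1}$, and these angles differ by at most $\theta_j$. Since $|(\log\cos)'|\le\tan\alpha$ on $[0,\alpha]$,

$$\langle Z,v_{j+1}\rangle\ge e^{-\theta_j\tan\alpha}\langle Z,v_j\rangle.$$

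Apply this to $Z_j'$, and use $\langle\Delta_j,v_{j+1}\rangle=s\sin\theta_j$. We obtain

$$\langle Z_{j+1},v_{j+1}\rangle\ge e^{-\theta_j\tan\alpha}\Big(1+\frac{L'}s\Big)\langle Z_j,v_j\rangle+s\sin\theta_j.$$

For $\ell(u)=G\langle u,v_t\rangle$, we have $|g_t|=G\langle Z_t,v_t\rangle/s$. Unroll the recursion and let $L'\uparrow L$. ∎

**Long horizons.** Suppose that $(t-1)L>s$, so that $q^t\ge2$. Put

$$\mu=1-\frac1q,\qquad\rho=1-\frac\mu2,\qquad\zeta=\min\Big\{1,\frac B{s\mu}\Big\},\qquad\alpha=\frac{2\zeta}5.$$

Since $s\mu=L/q$, we have $s\mu\le L$ and $\Gamma^*\le Gq^{t-1}\zeta$.

Identify the first two coordinates with $\mathbb C$, and let $\phi(\beta)=s(e^{\mathrm i\rho\beta}-e^{\mathrm i\beta})$. For $|\beta|\le\zeta/2$,

$$|\phi(\beta)|\le s(1-\rho)|\beta|\le\frac B4,\qquad|\phi'(\beta)|\le s(1-\rho)(1+|\beta|)\le\frac{3L}4.$$

Choose a smooth 1-Lipschitz function $\omega:\mathbb R\to[-\sin(\zeta/2),\sin(\zeta/2)]$ that is the identity on $[0,\sin\alpha]$. Set

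$$b_0(x)=\phi\big(\arcsin\omega(x_2)\big).$$

Then $|b_0|\le B/4$ and $\|Db_0\|\le3L/(4\cos\frac12)<L$.

The orbit from $se^{\mathrm i\alpha}$ is $H_j=se^{\mathrm i\alpha\rho^j}$. It satisfies the hypotheses of Lemma 7, with $\theta_j=\alpha(1-\rho)\rho^j\le1/5$. Since $1-\rho/q\le3\mu/2$ and $(\rho/q)^t\le1/2$,

$$\sum_{j<t}q^{-j}\theta_j=\frac{\alpha\mu}2\cdot\frac{1-(\rho/q)^t}{1-\rho/q}\ge\frac\alpha6=\frac\zeta{15}.$$

Also $e^{-\alpha\tan\alpha}\ge0.84$ and $\sin\theta_j\ge0.99\,\theta_j$. Lemma 7 now gives

$$\Gamma\ge\frac{0.84\cdot0.99}{15}\,Gq^{t-1}\zeta\ge\frac{\Gamma^*}{20}.$$

**The limit $B\to0$.** Let $B<\min\{L,s/t\}$. Choose a rational multiple $\theta$ of $\pi$ with $0<\theta<B/s$, and let $Q_\theta$ rotate the first two coordinates by $\theta$. The branch $b_0(x)=s(Q_\theta-I)x$ has a periodic orbit in that plane. It satisfies Lemma 7 with $\theta_j=\theta$ and $\alpha=Bt/s$. Letting $\theta\uparrow B/s$ gives

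$$\frac\Gamma{\Gamma^*}\ge e^{-\alpha\tan\alpha}\,\frac{\sin(B/s)}{B/s},$$

which tends to 1 as $B\to0$. This completes the proof of Theorem 3. ∎

## C Proof Details for Section 4

Write $f(X)=F(X)-X$ for the increment of a whole block.

**Lemma 8 (Estimates for one block).** In a $C^2$ model, suppose that $\sigma\ge2L$ and $s(X)\ge\sigma+B$. Then $\|f(X)\|\le B$, and

$$\|DF(X)\|\le e^{L/\sigma},\qquad\|Df(X)X\|\le\frac{2LB}\sigma,\qquad\|D^2f(X)\|\le\frac{4M}{\sigma^2},\tag{8}$$

$$\|f(X)-\bar f(X)\|\le\frac{LB}\sigma,\qquad\|Df(X)-D\bar f(X)\|\le\frac{MB+2L^2}{\sigma^2}.\tag{9}$$

*Proof.* Let $X_0=X$ and $X_r=X_{r-1}+f_r(X_{r-1})$. These states lie in the ball of radius $B$ about $X$. On that ball every token has norm at least $\sigma$.

Put $J_r=I+Df_r(X_{r-1})$ and $\Phi_r=J_r\cdots J_1$, with $\Phi_0=I$. Lemma 1 gives $\|J_r\|\le1+L_r/\sigma$, which proves the first bound in (8). It also gives $\|\Phi_r-I\|\le e^{L/\sigma}-1\le2L/\sigma$.

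Let $Z_r=\Phi_rX-X$. Since $Df_r(X_{r-1})X_{r-1}=0$,

$$Z_r=J_rZ_{r-1}+Df_r(X_{r-1})(X-X_{r-1}).$$

The last term has norm at most $L_rB/\sigma$. Hence $\|Df(X)X\|=\|Z_m\|\le e^{1/2}LB/\sigma$.

The second-order chain rule gives

$$D^2f(X)[W,W']=\sum_rJ_m\cdots J_{r+1}\,D^2f_r(X_{r-1})[\Phi_{r-1}W,\Phi_{r-1}W'].$$

Thus $\|D^2f(X)\|\le e^{2L/\sigma}M/\sigma^2\le4M/\sigma^2$.

For (9), write $f(X)=\sum_rf_r(X_{r-1})$ and $Df(X)=\sum_rDf_r(X_{r-1})\Phi_{r-1}$. Replace $\Phi_{r-1}$ by $I$ using the bound above. Then replace $X_{r-1}$ by $X$ using Lemma 1 and the mean value inequality. ∎

**The symmetry defect.** Define $E_0=0$ and, for $j\ge1$,

$$E_j=V_j-H_j+j\Delta_{j-1}.$$

For a differentiable map $\psi$ and $j\ge1$, put

$$\mathcal T_j\psi=\psi(H_j)-\psi(H_{j-1})-D\psi(H_j)\Delta_{j-1},$$

and let $\mathcal T_0\psi=0$. Substitute $V_j=E_j+H_j-j\Delta_{j-1}$ into $V_{j+1}=DF(H_j)V_j$, and use $\Delta_j=f(H_j)$. This gives the exact recursion

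$$E_{j+1}=DF(H_j)E_j+Df(H_j)H_j+j\,\mathcal T_jf.\tag{10}$$

Since $D\mathcal L(H_t)H_t=0$, we have $g_t=D\mathcal L(H_t)(E_t-t\Delta_{t-1})$. Therefore

$$R_t=D\mathcal L(H_t)E_t+t\,\mathcal T_t\mathcal L.\tag{11}$$

Now suppose that numbers $\sigma_j$ satisfy

$$\sigma_j\ge2L,\qquad s(H_j)\ge\sigma_j+2B\qquad(0\le j\le t).\tag{12}$$

Every point $X$ of the segment from $H_{j-1}$ to $H_j$ then has $s(X)\ge\sigma_j+B$. Taylor's theorem, (8) and Lemma 1 give

$$\|\mathcal T_jf\|\le\frac{2MB^2}{\sigma_j^2},\qquad|\mathcal T_t\mathcal L|\le\frac{G_2B^2}{2\sigma_t^2}.$$

Let $A_{t,j}=\|D(F^{t-j})(H_j)\|$. Unrolling (10) and substituting into (11) yields

$$|R_t|\le\frac{G_2B^2t}{2\sigma_t^2}+\frac{2GB}{\sigma_t}\sum_{j=0}^{t-1}\frac{A_{t,j+1}}{\sigma_j}\Big(L+\frac{jMB}{\sigma_j}\Big).\tag{13}$$

**Proof of Theorem 4(a).** Take $\sigma_j=s/2$. Condition (12) holds because $s(H_j)\ge s-Bt$ and $s/2\ge3t(B+L)$. By (8), $A_{t,j}\le e^{2Lt/s}\le e^{1/3}<3/2$. Also $jB/\sigma_j\le1/3$. So (13) gives

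$$|R_t|\le\Big(2G_2B^2+12GB\big(L+\tfrac M3\big)\Big)\frac t{s^2}.\qquad∎$$

**Summing under linear growth.** Suppose that (12) holds with $\sigma_j=\sigma+aj$, where $\sigma\ge a>0$. Suppose also that, for some $K,\kappa>0$,

$$A_{t,j}\le K(\sigma_t/\sigma_j)^\kappa\qquad(0\le j\le t).\tag{14}$$

We have $j/\sigma_j\le1/a$ and $\sigma_{j+1}\le2\sigma_j$. Comparison with an integral gives $\sum_{j\ge1}\sigma_j^{-\kappa-1}\le\sigma^{-\kappa}/(a\kappa)$. Hence (13) implies

$$|R_t|\le\left[\frac{G_2B^2}{2a}+\frac{4KGB}{a\kappa}\Big(L+\frac{MB}a\Big)\right]\frac1\sigma\Big(\frac{\sigma_t}\sigma\Big)^{\kappa-1}.\tag{15}$$

**Proof of Theorem 4(b).** The hypothesis at $j=1$ forces $a\le B$. With $\sigma=s/2$, we therefore have $\sigma\ge a$, and (12) holds. By (8),

$$A_{t,j}\le\exp\Big(L\sum_{i=j}^{t-1}\frac1{\sigma_i}\Big)\le e^{L/\sigma}\Big(\frac{\sigma_t}{\sigma_j}\Big)^{L/a}.$$

So (14) holds with $K=2$ and $\kappa=L/a$. The claim follows from (15), since $\sigma_t/\sigma$ is within a factor of 2 of $1+at/s$. ∎

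**Proof of Theorem 4(c).** We verify (12) and (14) with $\kappa<1$. Constants below depend only on the model and $Y_0$, and $s$ is taken sufficiently large.

Let $\Psi(Y)=\bar f(Y)-Y$, and let $Y(\tau)$ solve $\dot Y=\Psi(Y)$ from $Y_0$. The closure of this orbit is compact and contains no state with a zero token. Choose a closed neighborhood $\mathcal K$ of it, of fixed positive radius, on which $s(Y)\ge2c$ for some $c>0$.

Put $Y_j=H_j/(s+j)$ and $h_j=1/(s+j+1)$. Then $Y_{j+1}=Y_j+h_j(f(H_j)-Y_j)$. Whenever $Y_j\in\mathcal K$, we may apply (9) at $H_j$ with $\sigma=c(s+j)$. By scale invariance of $\bar f$, this gives

$$Y_{j+1}=Y_j+h_j\Psi(Y_j)+O(h_j^2),\tag{16}$$

$$\frac{s+j}{s+j+1}\,DF(H_j)=I+h_jD\Psi(Y_j)+O(h_j^2).\tag{17}$$

*Near the ray.* All eigenvalues of $D\Psi(Y_*)$ have negative real part. By Lyapunov's theorem, there are an inner product and a $\gamma\in(0,1)$ such that

$$\langle D\Psi(Y_*)W,W\rangle_*\le-4\gamma\|W\|_*^2\qquad\text{for all }W.$$

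By continuity, there is a closed $\|\cdot\|_*$-ball $\mathcal B\subset\mathcal K$ about $Y_*$, of radius $\varrho>0$, on which $\|I+hD\Psi(Y)\|_*\le1-2\gamma h$ for all small $h>0$.

If $Y_j\in\mathcal B$, then (16), $\Psi(Y_*)=0$ and the mean value inequality give

$$\|Y_{j+1}-Y_*\|_*\le(1-2\gamma h_j)\varrho+O(h_j^2)\le\varrho.$$

So the iterates never leave $\mathcal B$ once they enter it. In $\mathcal B$, the matrix in (17) has $*$-norm at most $1-\gamma h_j$.

*Reaching the ball.* Choose $\tau_*$ such that $\|Y(\tau)-Y_*\|_*\le\varrho/2$ for all $\tau\ge\tau_*$. Let $\tau_j=\sum_{i<j}h_i$, and let $j_*$ be the first index with $\tau_{j_*}\ge\tau_*$. Then $\tau_{j_*}\le\tau_*+1$.

The errors $\epsilon_j=\|Y_j-Y(\tau_j)\|$ start at zero. While they are below the radius of $\mathcal K$, (16) and Taylor's theorem give

$$\epsilon_{j+1}\le(1+Ch_j)\epsilon_j+Ch_j^2.$$

By induction, $\epsilon_j\le C\tau_je^{C\tau_j}/s$ for $j\le j_*$. For large $s$ this stays below that radius and puts $Y_{j_*}$ in $\mathcal B$. Hence $Y_j\in\mathcal K$ for all $j$, and (12) holds with $\sigma_j=c(s+j)$.

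*The Jacobian product.* For $j<j_*$, the matrix in (17) has $*$-norm at most $1+Ch_j$, and these steps have total length at most $\tau_*+1$. Multiply the matrices and use equivalence of norms:

$$\frac{s+j}{s+t}\,A_{t,j}\le C'\exp\Big(-\gamma\sum_{i=j}^{t-1}h_i\Big)\le K\Big(\frac{s+j}{s+t}\Big)^\gamma.$$

This is (14) with $\kappa=1-\gamma$. Now apply (15) with $\sigma=cs$ and $a=c$. ∎

**Proof of Proposition 6(a).** Take $b=(0,1)$ and $H_0=(s,0)$, so that $H_t=(s,t)$. Choose a smooth loss with $\mathcal L(x,y)=y^2/x^2$ on the cone $|y|<2x$. For $1\le t\le s$,

$$g_t=-\frac{2t^2}{s^2},\qquad t(\mathcal L_{t-1}-\mathcal L_t)=-\frac{t(2t-1)}{s^2}.$$

Hence $R_t=-t/s^2$. ∎

**Proof of Proposition 6(b).** *The model.* On the half-space $z>0$, define

$$\psi(x,y,z)=\kappa\frac yz+\frac{x^2}{z^2},\qquad\phi=(0,\psi,1).$$

At the pole $(0,0,1)$, we have $\|D\phi\|=\kappa$ and $\langle u,\phi(u)\rangle=1$. Let $\omega$ be a smooth 1-Lipschitz map of $\mathbb R^3$ into a small cube about the pole that is the identity near the pole. It can be built one coordinate at a time. Set $b=\phi\circ\omega$.

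Since $\phi$ is scale invariant, $f=\phi$ on a narrow open cone $\mathcal C$ about the positive $z$-axis. By shrinking the cube and the cone, we can choose a Lipschitz bound $L$ and a number $a>0$ such that $L/a\le\kappa+\eta$ and $\langle u,b(u)\rangle\ge a$ for unit $u\in\mathcal C$. Any orbit in $\mathcal C$ then satisfies $|H_{j+1}|\ge|H_j|+a$. Choose a smooth loss that equals $y/z$ on $\mathcal C$.

*The orbit.* Fix a small $\varepsilon>0$. For large $z_0$, put

$$x=\varepsilon z_0,\qquad z_j=z_0+j,\qquad\Pi_j=\prod_{i<j}\Big(1+\frac\kappa{z_i}\Big).$$

Taking logarithms shows that $\Pi_i/\Pi_j=(z_i/z_j)^\kappa(1+O(1/z_j))$, uniformly in $i\ge j$. Define

$$y_j=-x^2\sum_{i\ge j}\frac{\Pi_j}{z_i^2\,\Pi_{i+1}}=-\frac{x^2}{(\kappa+1)z_j}\big(1+O(1/z_j)\big),$$

where the estimate follows by comparing the sum with an integral. These numbers satisfy

$$y_{j+1}=\Big(1+\frac\kappa{z_j}\Big)y_j+\frac{x^2}{z_j^2}.$$

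Also $x/z_j\le\varepsilon$ and $|y_j|/z_j\le2\varepsilon^2$. So for small $\varepsilon$, $H_j=(x,y_j,z_j)$ is an orbit in $\mathcal C$, and $z_0\le s\le2z_0$.

*The defect.* For $j\ge1$, the recursion gives

$$y_j-y_{j-1}=\frac{x^2}{(\kappa+1)z_j^2}\big(1+O(1/z_j)\big).$$

Direct computation then yields

$$\mathcal T_j\Big(\frac yz\Big)=\frac{y_j-y_{j-1}}{z_jz_{j-1}}-\frac{y_j}{z_j^2z_{j-1}}=\frac{2x^2}{(\kappa+1)z_j^4}\big(1+O(1/z_j)\big),$$

$$\mathcal T_j\Big(\frac{x^2}{z^2}\Big)=x^2\Big(\frac1{z_j^2}-\frac1{z_{j-1}^2}+\frac2{z_j^3}\Big)=-\frac{3x^2}{z_j^4}\big(1+O(1/z_j)\big).$$

Since $2\kappa/(\kappa+1)-3<-1$, we have $\mathcal T_j\psi\le-x^2/z_j^4$ for all $j\ge1$ once $z_0$ is large.

There is one sublayer, so $Df(H_j)H_j=0$. The vector $\mathcal T_jf=(0,\mathcal T_j\psi,0)$ lies on the $y$-axis, and $DF(H_j)$ multiplies that axis by $1+\kappa/z_j$. By (10), $E_t=(0,-\xi_t,0)$ with

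$$\xi_t\ge\sum_{j<t}\frac{\Pi_t}{\Pi_{j+1}}\cdot\frac{jx^2}{z_j^4}.$$

For $t\ge2z_0$, keep only the terms with $z_0\le j<2z_0$. There are at least $z_0-1$ of them, and each is at least a positive constant times $(t/z_0)^\kappa/z_0$. Hence $\xi_t\ge c_1(t/z_0)^\kappa$, with $c_1>0$ independent of $z_0$ and $t$.

Finally, (11) gives

$$R_t=-\frac{\xi_t}{z_t}+O\Big(\frac{z_0^2}{t^3}\Big).$$

The ratio of the second term to the first is $O((z_0/t)^{2+\kappa})$. This proves the lower bound for $t\ge Cs$ with $C$ large.

Since $\mathcal L_t=O(z_0^2/t^2)$, the term $t(\mathcal L_{t-1}-\mathcal L_t)$ tends to zero as $t\to\infty$. By (5), $|g_t|\to\infty$ when $\kappa>1$. ∎
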